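# The Efficiency Bound for SGD with Vanishing Correlated Gradient Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vanishing gradient errors that reuse past observations inflate the asymptotic covariance of averaged stochastic gradient descent (SGD). We determine how much of this inflation can be removed by changing the optimization algorithm. For historical weights with a limiting shape, the Polyak–Ruppert covariance is given by the arithmetic mean of an explicit spectrum, and the local minimax covariance over all algorithms is given by its geometric mean. For normalized auxiliary estimators uncorrelated with the sampling noise, uniform averaging is always inefficient, by a factor that can be arbitrarily large. Nevertheless, no algorithm removes the whole inflation. We attain the bound by reweighting one SGD trajectory, without knowing the Hessian, the noise covariances, or the historical weights. We also find the exact cost of adaptation in the Gaussian running-mean model. In dimension $p$, an unknown innovation covariance adds $(p(p+1)/2+o(1))/\log T$ to the normalized risk after $T$ steps.

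## 1 Introduction

Take the stochastic optimization problem

$$\min_{\theta\in\mathbb R}F(\theta)=\mathbb E\Big[\tfrac12(\theta-X-X')^2+\log\cosh\theta\Big],$$

where $X$ and $X'$ are independent and have unknown means. A gradient routine draws a fresh copy of $X$ at each call and keeps a running mean for $X'$. It returns only the number

$$\theta+\tanh\theta-X_t-\frac1t\sum_{s=1}^tX'_s .$$

For standard normal data, the central limit theorem of [1] gives the Polyak–Ruppert (PR) average an asymptotic variance of $3/4$. Fresh draws of both variables would give $1/2$.

The remedy in [1] is to redesign the auxiliary estimator. We keep the gradient routine fixed and ask where the loss occurs. Does PR averaging waste information, or is the information missing from the gradients?

Both effects are present. The smallest variance available to any algorithm, in the local minimax sense, is

$$\frac{3+\sqrt5}{8}\approx0.6545 .$$

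It is attained by giving the $t$-th SGD iterate a weight that grows like $t^{(\sqrt5-1)/2}$. Theorem 1 gives the corresponding bound for general matrix-valued historical weights.

The optimal averaging weights depend on an error that tends to zero and is hidden under sampling noise of constant size. They can still be learned. At time $T$ the minimizer is known much more accurately than at time $T^{2/3}$, so averaging rules can be tested on earlier horizons of the same run. Theorem 2 turns this into an efficient estimator. A run contains only about $\log T$ nearly independent horizons, and Section 4 shows that the resulting logarithmic cost is unavoidable.

## 2 Related work

Iterate averaging goes back to Ruppert [2] and Polyak and Juditsky [3]. For independent samples, Duchi and Ruan [4] show that the PR covariance is the local asymptotic minimax benchmark, and Jiang and Pananjady [5] give non-asymptotic local lower bounds. Wei, Zhu, and Wu [6] show that under martingale noise a nonuniform weight profile multiplies the PR covariance by a factor larger than one. The weighted historical model is due to [1]. The lower bound there varies the auxiliary estimator and fixes uniform averaging downstream.

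The closest technique is that of Nuzman and Poor [7, 8]. They solve linear estimation problems for continuous-time self-similar processes with known covariance, including estimation of polynomial trends, by the Lamperti transform and spectral factorization. We use their method, with the matrix factorization of Gohberg and Krein [9], to evaluate our limit experiment. The resulting geometric mean is an instance of the Szegő–Kolmogorov formula. Our additions are the reduction of the optimization problem to this experiment, attainment with an unknown spectrum, and the cost of adaptation. Krishnamurthy and Rojas [10] study convergence rates when one Kalman filter observes the noisy output of another, in a model with feedback.

Our estimator uses low-frequency cosine projections, as do Müller and Watson [11]. Its analysis uses the covariance estimate behind the almost-sure central limit theorem [12]. Kackar and Harville [13] decompose and approximate the risk of generalized least squares with estimated variance components. Our second-order upper bound follows their decomposition. The matching lower bound uses the weighted van Trees method [14, 15].

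### 2.1 Our Contributions

1. **An efficiency bound over all algorithms.** We compute the local minimax covariance under historical gradient errors. For normalized estimators uncorrelated with the sampling noise, it lies strictly between the lower bound of [1] and the PR covariance.
2. **Attainment from a single trajectory.** A data-dependent average of the SGD iterates attains the bound and supplies asymptotically valid confidence ellipsoids. It uses no model parameters.
3. **The exact cost of adaptation.** For a Gaussian running mean with unknown innovation covariance, we prove matching bounds on the second-order minimax risk, including the constant.

## 3 Main results

**Assumption 1 (Objective regularity).** The function $F:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex and $L$-smooth, with an $L_H$-Lipschitz Hessian. Its minimizer is $\theta^*$, and $H=\nabla^2F(\theta^*)$.

The $t$-th query $\theta_t$ receives the reply

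$$g_t=\nabla F(\theta_t)+\xi_{t+1}+b_t,\qquad b_t=\sum_{s=1}^tW_{t,s}\varepsilon_s+\delta_t. \tag{3.1}$$

An *algorithm* chooses its queries and its output as measurable functions of earlier replies and an independent random seed. It does not observe the terms of (3.1) separately. SGD is the choice

$$\theta_{t+1}=\theta_t-\eta_tg_t,\qquad \eta_t=Dt^{-\alpha},\qquad D>0,\quad \tfrac12<\alpha<1, \tag{3.2}$$

with deterministic $\theta_1$. Write $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$.

**Assumption 2 (Historical errors with a limiting shape).**

(a) The vectors $Z_s=(\xi_s^\top,\varepsilon_s^\top)^\top$ are i.i.d. and centered, with finite fourth moments and covariance

$$\mathcal Q=\begin{pmatrix}S&C_0\\C_0^\top&Q\end{pmatrix}\succ0 .$$

(b) The matrices $W_{t,s}\in\mathbb R^{p\times q}$ are deterministic. For some $C_W<\infty$, $0<\kappa<1/2$, and matrix function $w$,

$$\|W_{t,s}\|\le\frac{C_W}{t}\Big(\frac st\Big)^{\kappa-1/2},\qquad tW_{t,\lceil tx\rceil}\to w(x)\quad\text{for a.e. }x\in(0,1). \tag{3.3}$$

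(c) The remainder $\delta_t$ is a function of $Z_1,\dots,Z_t$, and $\mathbb E\|\delta_t\|^2=O(t^{-1-2\kappa})$.

These conditions give $\mathbb E\|b_t\|^2=O(1/t)$, the critical regime of [1]. They cover running means, recursions with gain $c/t$ for $c>1/2$, and averages over a fixed fraction of the history.

Let $\zeta_t=\xi_{t+1}+b_t-\delta_t$, and let $\Sigma_{\rm eff}$ be the limiting covariance of $T^{-1/2}\sum_{t\le T}\zeta_t$. The asymptotic covariance of $\bar\theta_T$ found in [1, Theorem 2] is $\Sigma_{\rm PR}=H^{-1}\Sigma_{\rm eff}H^{-1}$.

Define the transform of the weights, the spectrum, and a Cauchy probability measure by

$$\hat w(\omega)=\int_0^1w(x)x^{-1/2+i\omega}dx,\qquad \Phi=\begin{pmatrix}I&\hat w\end{pmatrix}\mathcal Q\begin{pmatrix}I&\hat w\end{pmatrix}^*,\qquad \nu(d\omega)=\frac{d\omega}{2\pi(\omega^2+1/4)} .$$

Let $\mathcal M$ be the algebra of $p\times p$ matrix functions of the form

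$$\Psi(z)=\Psi_0+\int_0^1a(x)x^{z-1}dx,\qquad \operatorname{Re}z\ge\tfrac12,\qquad \int_0^1\|a(x)\|x^{-1/2}dx<\infty. \tag{3.4}$$

The function $\Phi$ is uniformly positive definite, and it is a constant plus the Fourier transform of an integrable function. By the Gohberg–Krein theorem [9], every such function has a factorization

$$\Phi(\omega)=\Psi(\tfrac12+i\omega)\Psi(\tfrac12+i\omega)^*,\qquad \Psi,\Psi^{-1}\in\mathcal M,$$

unique up to a constant unitary right factor. Set

$$\Sigma_*=\Psi(1)\Psi(1)^*,\qquad \Sigma_{\rm opt}=H^{-1}\Sigma_*H^{-1}. \tag{3.5}$$

Finally, let $F_h(\theta)=F(\theta)-h^\top\theta$, with minimizer $\theta_h^*$. We write $\mathbb E_h$ when $F_h$ replaces $F$ in (3.1).

**Theorem 1 (Efficiency bound under historical errors).** *Let Assumptions 1 and 2 hold.*

*(i) The two covariances satisfy*

$$\Sigma_{\rm eff}=\int\Phi\,d\nu,\qquad \log\det\Sigma_*=\int\log\det\Phi\,d\nu. \tag{3.6}$$

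*Moreover $\Sigma_*\preceq\Sigma_{\rm eff}$, with equality if and only if $\Phi\equiv S$.*

*(ii) If $q=p$, $C_0=0$, and $\int_0^1w=I$, then*

$$S+Q\ \prec\ \Sigma_*\ \prec\ \Sigma_{\rm eff}. \tag{3.7}$$

*(iii) Let the innovations be Gaussian and let $\delta_t=0$. Let $\ell\ge0$ be a continuous symmetric loss with convex sublevel sets. The outputs $\tilde\theta_T$ of any sequence of $T$-query algorithms satisfy*

$$\lim_{R\to\infty}\liminf_{T\to\infty}\sup_{\|h\|\le R/\sqrt T}\mathbb E_h\,\ell\big(\sqrt T(\tilde\theta_T-\theta_h^*)\big)\ \ge\ \mathbb E\,\ell\big(N(0,\Sigma_{\rm opt})\big). \tag{3.8}$$

*This holds even if the algorithms know $F$, $\mathcal Q$, and all the weights.*

For $p=1$, the matrices $\Sigma_{\rm eff}$ and $\Sigma_*$ are the arithmetic and geometric means of $\Phi$. The condition $\int w=I$ holds whenever $\sum_sW_{t,s}=I$ for all $t$.

We next construct an estimator that attains the bound. Let

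$$\varphi_0=1,\quad \varphi_k(x)=\sqrt2\cos(k\pi x),\quad m=\lceil(\log T)^{1/4}\rceil,\quad \mathcal N=\{2^j: j\in\mathbb N,\ T^{1/3}\le2^j\le T^{2/3}\}.$$

For $n\le T$, stack the vectors

$$\hat X_{n,k}=\sqrt n\int_0^1\varphi_k(x)\big(\theta_{\lceil nx\rceil}-\bar\theta_T\big)dx,\qquad 0\le k\le m,$$

into $\hat X_n\in\mathbb R^{p(m+1)}$. Put $\hat M=|\mathcal N|^{-1}\sum_{n\in\mathcal N}\hat X_n\hat X_n^\top$. The subscript $0$ denotes the block $k=0$, and $+$ denotes the blocks $k\ge1$. Define

$$\hat\theta_T=\bar\theta_T-T^{-1/2}\hat M_{0+}\hat M_{++}^{-1}\hat X_{T,+},\qquad \hat\Sigma_T=\hat M_{00}-\hat M_{0+}\hat M_{++}^{-1}\hat M_{+0}, \tag{3.9}$$

using a pseudoinverse if necessary. This regresses the PR error on the shape of the trajectory at earlier horizons, then subtracts the predicted error at horizon $T$. The result is an average of the iterates with matrix weights summing to $I$.

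**Theorem 2 (Adaptive attainment from one trajectory).** *Under Assumptions 1 and 2, the estimators (3.9) computed from SGD satisfy*

$$\boxed{\sqrt T(\hat\theta_T-\theta^*)\Rightarrow N(0,\Sigma_{\rm opt}),\qquad \hat\Sigma_T\xrightarrow{p}\Sigma_{\rm opt}.} \tag{3.10}$$

*The same limits hold under $F_{h_T}$, with centering at $\theta^*_{h_T}$, for every sequence $h_T\to0$.*

Thus (3.8) is attained for every bounded loss allowed there. Also, $T(\hat\theta_T-\theta^*)^\top\hat\Sigma_T^{-1}(\hat\theta_T-\theta^*)\Rightarrow\chi_p^2$, which gives confidence ellipsoids. Theorem 2 does not require Gaussian innovations, so the Gaussian law is least favorable among laws with covariance $\mathcal Q$.

### 3.1 Examples

We revisit the two auxiliary estimators of [1], with $C_0=0$. Write $\tilde Q=S^{-1/2}QS^{-1/2}$. Appendix A.3 contains the calculations.

**Example 1: Running average.** For $b_t=t^{-1}\sum_{s\le t}\varepsilon_s$, one has $\Sigma_{\rm eff}=S+2Q$, whereas

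$$\boxed{\Sigma_*=S^{1/2}\Big[\tfrac12I+\big(\tfrac14I+\tilde Q\big)^{1/2}\Big]^2S^{1/2}.} \tag{3.11}$$

For $p=1$ this equals $S\gamma^2$, where $\gamma=\frac12+\sqrt{\frac14+Q/S}$. The fixed weights $(t^\gamma-(t-1)^\gamma)/T^\gamma$ attain it. When $S=Q$, the number $\gamma$ is the golden ratio.

As $S\to0$, we get $\Sigma_*\to Q$ and $\Sigma_{\rm eff}\to2Q$. The irreducible part of the inflation therefore comes from the combination of historical error and sampling noise.

**Example 2: Recursive weighted average.** For $b_t=(1-c/t)b_{t-1}+(c/t)\varepsilon_t$, with $c>1/2$ and deterministic $b_0$, one has $\Sigma_{\rm eff}=S+\frac{2c}{2c-1}Q$, whereas

$$\boxed{\Sigma_*=S^{1/2}\Big[\tfrac1{2c}I+\Big(\big(1-\tfrac1{2c}\big)^2I+\tilde Q\Big)^{1/2}\Big]^2S^{1/2}.} \tag{3.12}$$

**Dependence on the gain.** As $c\downarrow1/2$, the PR covariance diverges while (3.12) stays bounded. For $p=1$ its limit is $(\sqrt S+\sqrt Q)^2$. Hence PR averaging can be inefficient by an arbitrarily large factor.

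The matrix (3.12) decreases strictly in $c$, with limit $S+Q$. The single-step error is smallest at $c=1$ [1]. So the conflict between single-step accuracy and downstream efficiency, found in [1] for PR averaging, persists for the best downstream algorithm.

## 4 Cost of adaptation: lower bound and attainability

Theorem 2 shows that ignorance of the error model costs nothing to first order. We now compute the next term for Example 1.

Let $F(\theta)=\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$, and let the innovations be Gaussian with $C_0=0$. The matrices $H$ and $S$ are known. The unknowns are $\theta^*\in\mathbb R^p$ and $Q\in\mathcal K$, where $\mathcal K$ is a compact set of positive definite matrices with nonempty interior among symmetric matrices. Define the worst-case excess risk

$$\mathcal R_T(\tilde\theta_T)=\sup_{\theta^*\in\mathbb R^p,\ Q\in\mathcal K}\Big\{T\,\mathbb E\big\|S^{-1/2}H(\tilde\theta_T-\theta^*)\big\|^2-\operatorname{tr}\big(S^{-1}\Sigma_*(Q)\big)\Big\}. \tag{4.1}$$

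**Proposition 3 (Second-order lower bound).** *Every sequence of $T$-query algorithms satisfies*

$$\liminf_{T\to\infty}\ (\log T)\,\mathcal R_T(\tilde\theta_T)\ge\frac{p(p+1)}2 .$$

**Proposition 4 (Attainment by a one-step estimator).** *Generalized least squares, with $Q$ replaced by the one-step estimate (A.17), attains this bound. Consequently,*

$$\boxed{\inf_{\tilde\theta_T}\mathcal R_T(\tilde\theta_T)=\frac{p(p+1)/2+o(1)}{\log T}.} \tag{4.2}$$

Each free entry of $Q$ costs $1/\log T$, regardless of $S$, $H$, and $\mathcal K$. If $Q$ is known, the excess risk is only $O(T^{-1}\log T)$, by (A.12). The reason for the simple constant is an identity. The matrix $A(Q)$ that measures the sensitivity of the optimal estimator to $Q$ also governs the Fisher information about $Q$, which grows like $A(Q)\log T$.

## 5 Numerical illustration

The table evaluates the formulas for the problem in Section 1, where $S=Q=1$ and $H=2$, with auxiliary gain $c/t$. The entries are rounded limits; no simulation is involved.

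| Gain $c$ | Scaled single-step MSE | $\Sigma_{\rm PR}$ | $\Sigma_{\rm opt}$ |
|---|---|---|---|
| 0.51 | 13.005 | 13.0000 | 0.9807 |
| 0.6 | 1.800 | 1.7500 | 0.8530 |
| 1 | 1.000 | 0.7500 | 0.6545 |
| 2 | 1.333 | 0.5833 | 0.5625 |
| 8 | 4.267 | 0.5167 | 0.5135 |

The lower bound of [1] is $0.5$ in every row. The estimator (3.9) trains on only $O(\log T)$ horizons, so its guarantee should be read as asymptotic. We do not claim that it is second-order optimal.

## A Proofs

The constant $C$ may change from line to line.

### A.1 Proof of Theorem 1

*Proof.* We identify a limiting covariance operator, factor it, and then apply the local asymptotic minimax theorem.

**Covariance operators.** Let $\mathcal H=L^2((0,1);\mathbb R^p)$, complexified when needed. Let $\iota$ send a vector to the corresponding constant function, so that $\iota^*f=\int f$. Let $P_n$ average over the cells $((t-1)/n,t/n]$. Let $\mathcal S_nf(x)=f(x+1/n)$, with $f$ extended by zero.

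Let $\mathcal W_n$ be the integral operator with kernel $nW_{\lceil ny\rceil,\lceil nx\rceil}$, where $W_{t,s}=0$ for $s>t$. Define

$$\mathcal Wf(y)=\int_0^1w(x)f(xy)\,dx,\qquad Y_n(f)=\sqrt n\int_0^1f(y)^\top\zeta_{\lceil ny\rceil}\,dy .$$

With a subscript denoting the value on a cell,

$$Y_n(f)=n^{-1/2}\sum_{s=1}^n\big[(P_nf)_s^\top\xi_{s+1}+(\mathcal W_n^*f)_s^\top\varepsilon_s\big]. \tag{A.1}$$

Hence $\operatorname{Var}Y_n(f)=\langle f,\mathcal C_nf\rangle$, where

$$\mathcal C_n=SP_n+\mathcal W_nQ\mathcal W_n^*+C_0\mathcal S_n\mathcal W_n^*+\mathcal W_n\mathcal S_n^*C_0^\top .$$

Independence in (A.1) also gives $\mathcal C_n\succeq\lambda_0P_n$, where $\lambda_0=\lambda_{\min}(\mathcal Q)$.

**Strong convergence.** By (3.3),

$$\sum_{s\le t}\|W_{t,s}\|s^{-1/2}\le Ct^{-1/2},\qquad \sum_{t\ge s}\|W_{t,s}\|t^{-1/2}\le Cs^{-1/2}.$$

Schur's test gives $\sup_n\|\mathcal W_n\|<\infty$. Minkowski's inequality gives $\|\mathcal W\|\le C_W/\kappa$.

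Put $w_t(x)=tW_{t,\lceil tx\rceil}$, and extend $w_t$ and $w$ by zero beyond $1$. Since $\|w_t(x)\|\le C_Wx^{\kappa-1/2}$, dominated convergence gives $w_t\to w$ in $L^2$.

Fix $y$, and let $t=\lceil ny\rceil$ and $y_n=t/n$. Row $y$ of the kernel of $\mathcal W_n$ is $y_n^{-1}w_t(\cdot/y_n)$. Its squared $L^2$ norm is at most $C/y$, and by continuity of dilations it converges in $L^2$ to $y^{-1}w(\cdot/y)$. Thus $\mathbf 1_{[\epsilon,1]}(\mathcal W_n-\mathcal W)\to0$ in Hilbert–Schmidt norm for each $\epsilon>0$.

If $f$ is supported in $[2\epsilon,1]$ and $n>1/\epsilon$, then $\mathcal W_nf$ and $\mathcal Wf$ are supported in $[\epsilon,1]$. So both $\mathcal W_n$ and $\mathcal W_n^*$ converge on functions supported away from zero. These functions are dense, and both operators therefore converge strongly. Since $P_n,\mathcal S_n,\mathcal S_n^*\to I$ strongly,

$$\mathcal C_n\to\mathcal C:=\begin{pmatrix}I&\mathcal W\end{pmatrix}\mathcal Q\begin{pmatrix}I&\mathcal W\end{pmatrix}^*\ \text{ strongly},\qquad \sup_n\|\mathcal C_n\|<\infty,\qquad \mathcal C\succeq\lambda_0I. \tag{A.2}$$

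We will use the following consequence twice. Suppose self-adjoint operators $\mathcal D_n$ converge strongly to $\mathcal C$, orthogonal projections $\Pi_n$ converge strongly to $I$, and $\Pi_n\mathcal D_n\Pi_n\succeq\frac12\lambda_0\Pi_n$. Then, with inverses taken on the range of $\Pi_n$,

$$(\Pi_n\mathcal D_n\Pi_n)^{-1}\Pi_n\to\mathcal C^{-1}\quad\text{strongly}. \tag{A.3}$$

Indeed, $\mathcal D_n'=\Pi_n\mathcal D_n\Pi_n+I-\Pi_n$ converges strongly to $\mathcal C$ and has uniformly bounded inverses. Now use $\mathcal D_n'^{-1}-\mathcal C^{-1}=\mathcal D_n'^{-1}(\mathcal C-\mathcal D_n')\mathcal C^{-1}$.

**Spectral evaluation.** For $\Psi$ as in (3.4), define the bounded operator

$$\mathcal L_\Psi f(y)=\Psi_0f(y)+\int_0^1a(x)f(xy)\,dx .$$

Fubini's theorem gives $\mathcal L_\Psi\mathcal L_{\Psi'}=\mathcal L_{\Psi\Psi'}$ for $\Psi,\Psi'\in\mathcal M$. Also $\mathcal L_\Psi\iota=\iota\Psi(1)$.

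The map $f\mapsto e^{-u/2}f(e^{-u})$ is unitary onto $L^2(0,\infty)$. It turns $\mathcal L_\Psi^*$ into $\Psi_0^*$ plus convolution with $e^{-u/2}a(e^{-u})^*\mathbf 1_{u>0}$. Hence $\mathcal L_\Psi^*$ multiplies the transform

$$\tilde f(\omega)=\int_0^\infty e^{-u/2}f(e^{-u})e^{i\omega u}du$$

by $\Psi(\frac12+i\omega)^*$. In the same way, $\mathcal W^*$ multiplies it by $\hat w(\omega)^*$. For the spectral factor $\Psi$, Plancherel's theorem gives

$$\langle f,\mathcal Cf\rangle=\frac1{2\pi}\int\tilde f^*\Phi\tilde f\,d\omega=\|\mathcal L_\Psi^*f\|^2. \tag{A.4}$$

Thus $\mathcal C=\mathcal L_\Psi\mathcal L_\Psi^*$. Since $\mathcal L_\Psi^{-1}\iota=\iota\Psi(1)^{-1}$,

$$\iota^*\mathcal C^{-1}\iota=\Sigma_*^{-1}. \tag{A.5}$$

In particular $\Sigma_*$ is real.

**Parts (i) and (ii).** By (A.2), $\Sigma_{\rm eff}=\iota^*\mathcal C\iota$. For $f=\iota v$ we have $\tilde f=v/(\frac12-i\omega)$, so (A.4) gives the first formula in (3.6).

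The measure $\nu$ is the Poisson kernel of the half-plane $\operatorname{Re}z>1/2$ at $z=1$. Both $\Psi$ and $\log|\det\Psi|$ are bounded, harmonic, and continuous up to the boundary. Their Poisson representations give the second formula in (3.6) and

$$\Sigma_{\rm eff}-\Sigma_*=\int\big(\Psi(\tfrac12+i\omega)-\Psi(1)\big)\big(\Psi(\tfrac12+i\omega)-\Psi(1)\big)^*\nu(d\omega)\succeq0. \tag{A.6}$$

If this vanishes, then $\Phi$ is constant, and the Riemann–Lebesgue lemma identifies the constant as $S$. Conversely, if $\Phi\equiv S$ we may take $\Psi=S^{1/2}$. This proves (i).

Now assume the hypotheses of (ii), and fix $v\ne0$. If $v^\top(\Sigma_{\rm eff}-\Sigma_*)v=0$, then $v^\top\Psi$ is constant on the boundary by (A.6). Therefore $v^\top\Phi v=v^\top Sv+\|Q^{1/2}\hat w^*v\|^2$ is constant, which forces $\hat w^*v\equiv0$. Then $v^\top w=0$ almost everywhere, contradicting $\int w=I$.

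For the other inequality, let $f=\mathcal C^{-1}\iota\Sigma_*v$. By (A.5) and $\mathcal W\iota=\iota$, both $f$ and $\mathcal W^*f$ have integral $v$. Jensen's inequality gives

$$v^\top\Sigma_*v=\langle f,\mathcal Cf\rangle=\|S^{1/2}f\|^2+\|Q^{1/2}\mathcal W^*f\|^2\ge v^\top(S+Q)v .$$

Equality requires $f\equiv v$ and $\mathcal W^*f\equiv v$. This is impossible, because $(\mathcal W^*\iota v)(x)=\int_x^1w(u)^\top v\,du/u$ tends to zero as $x\uparrow1$.

**Part (iii).** Under $F_h$, set $y_t=\nabla F(\theta_t)-g_t=h-\zeta_t$. By induction, every query and the output are functions of $y_1,\dots,y_T$ and the seed.

The vector $(y_t)_{t\le T}$ is Gaussian, and its covariance matrix is $\mathcal C_T$ restricted to step functions. The log-likelihood ratio of $h=u/\sqrt T$ to $h=0$ is exactly $u^\top\Delta_T-\frac12u^\top\mathcal I_Tu$. Here $\mathcal I_T=\iota^*\mathcal C_T^{-1}\iota$, and $\Delta_T\sim N(0,\mathcal I_T)$ under $h=0$. By (A.3) and (A.5), $\mathcal I_T\to\Sigma_*^{-1}$. The inverse function theorem gives $\sqrt T(\theta^*_{u/\sqrt T}-\theta^*)\to H^{-1}u$.

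The Hájek–Le Cam theorem [16, Theorem 3.11.5] applies to locally asymptotically normal experiments with information $\mathcal I$ and a parameter with local derivative $B$. It states that the supremum, over finite sets of $u$, of the lower limit of the maximal risk is at least $\mathbb E\ell(N(0,B\mathcal I^{-1}B^\top))$. Taking $\mathcal I=\Sigma_*^{-1}$ and $B=H^{-1}$ proves (3.8). $\square$

### A.2 Proof of Theorem 2

*Proof.* Let $X_n$ be $\hat X_n$ with $\theta^*$ in place of $\bar\theta_T$. Let $Y_n$ stack the vectors $Y_{n,k}=\sqrt n\int\varphi_k(x)\zeta_{\lceil nx\rceil}dx$, $0\le k\le m$. Put

$$\mathbf H=I_{m+1}\otimes H,\qquad M^Y=|\mathcal N|^{-1}\sum_{n\in\mathcal N}Y_nY_n^\top,\qquad \bar M=\mathbb EM^Y .$$

Note that $|\mathcal N|\asymp\log T$, and that $\mathbb E\|Y_n\|^2\le Cm$ by (A.2).

**Linearization.** Write $e_t=\theta_t-\theta^*$. Theorem 1 of [1] applies to (3.2) with martingale noise of bounded conditional variance and an adapted error with $\mathbb E\|b_t\|^2\le B/t$. It gives $\mathbb E\|e_t\|^2\le Ct^{-\alpha}$, where $C$ depends only on $\mu,L,D,\alpha,\operatorname{tr}S,B$, and a bound on $\|e_1\|$. The update can be written as

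$$He_t+\zeta_t=\frac{e_t-e_{t+1}}{\eta_t}-\delta_t-\rho_t,\qquad \|\rho_t\|\le\tfrac12L_H\|e_t\|^2 .$$

Let $a_t=(P_n\varphi_k)_t$. Then $|a_t|\le C$ and $|a_t-a_{t-1}|\le C(1+k)/t$, so

$$|a_t/\eta_t-a_{t-1}/\eta_{t-1}|\le C(1+k)t^{\alpha-1}.$$

Summation by parts bounds the expected norm of $\sum_{t\le n}a_t(e_t-e_{t+1})/\eta_t$ by $C(1+k)n^{\alpha/2}$. The terms in $\delta_t$ and $\rho_t$ contribute $O(n^{1/2-\kappa})$ and $O(n^{1-\alpha})$. Therefore

$$\mathbb E\|HX_{n,k}+Y_{n,k}\|\le C(1+k)n^{-\tau},\qquad \tau=\min\{\tfrac{1-\alpha}2,\ \alpha-\tfrac12,\ \kappa\}. \tag{A.7}$$

The vectors $\hat X_n$ and $X_n$ differ only in block zero, by $\sqrt{n/T}\,X_{T,0}$. This is $O_p(T^{-1/6})$ uniformly over $n\in\mathcal N$. Since $m$ and $|\mathcal N|$ are $O(\log T)$, and $n\ge T^{1/3}$ on $\mathcal N$, Markov's inequality gives

$$\|\mathbf H\hat M\mathbf H-M^Y\|+\|\mathbf HX_T+Y_T\|=O_p(T^{-\tau/4}). \tag{A.8}$$

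**Averaging across horizons.** For bounded $f$, (3.3) and (A.1) give

$$Y_n(f)=n^{-1/2}\sum_{s=1}^{n+1}c_s^\top Z_s,\qquad \|c_s\|\le C\|f\|_\infty(s/n)^{\kappa-1/2}. \tag{A.9}$$

Independence and finite fourth moments imply $\|\sum c_s^\top Z_s\|_{L^4}\le C(\sum\|c_s\|^2)^{1/2}$. All coordinates of $Y_n$ are therefore bounded in $L^4$, uniformly in $n$ and $k$.

For $n\le n'$, the terms with $s\le n+1$ in a coordinate of $Y_{n'}$ have total $L^4$ norm at most $C(n/n')^\kappa$. The remaining terms are independent of $Y_n$. Hölder's inequality gives, for any coordinates $i,j$,

$$\big|\operatorname{Cov}(Y_n^iY_n^j,\ Y_{n'}^iY_{n'}^j)\big|\le C(n/n')^\kappa .$$

These bounds are geometrically summable over dyadic horizons. Each entry of $M^Y$ thus has variance $O(1/\log T)$. Since $m^3=o(\log T)$,

$$\|M^Y-\bar M\|=O_p\big(m/\sqrt{\log T}\big)=o_p(m^{-1/2}). \tag{A.10}$$

**The limiting regression.** Identify $\mathbb R^{p(m+1)}$ with the span of $\varphi_0,\dots,\varphi_m$ in $\mathcal H$, and let $\Pi_m$ project onto it. Then $\iota$ is the inclusion of block zero, and

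$$\bar M=\Pi_m\bar{\mathcal C}\Pi_m,\qquad \bar{\mathcal C}=|\mathcal N|^{-1}\sum_{n\in\mathcal N}\mathcal C_n\to\mathcal C\quad\text{strongly}.$$

For $f$ in this span, $\|f'\|\le\pi m\|f\|$. Poincaré's inequality on each cell gives $\|f-P_nf\|\le(m/n)\|f\|$. Hence $\bar M\succeq\frac12\lambda_0I$ for large $T$, and (A.3) gives $\bar M^{-1}\iota\to\mathcal C^{-1}\iota$.

Write $M'=\mathbf H\hat M\mathbf H$. By (A.8) and (A.10), it is invertible with probability tending to one, and $\|M'^{-1}-\bar M^{-1}\|=o_p(m^{-1/2})$. Block inversion in (3.9) gives

$$H\hat\Sigma_TH=(\iota^*M'^{-1}\iota)^{-1},\qquad H\sqrt T(\hat\theta_T-\theta^*)=(H\hat\Sigma_TH)\,\iota^*M'^{-1}\mathbf HX_T .$$

The first identity and (A.5) show that $H\hat\Sigma_TH\to\Sigma_*$ in probability. Since $\|Y_T\|=O_p(\sqrt m)$ and $\operatorname{Var}Y_T(f)\le C\|f\|^2$, for every $v\in\mathbb R^p$,

$$v^\top\iota^*M'^{-1}\mathbf HX_T=-Y_T(\bar M^{-1}\iota v)+o_p(1)=-Y_T(\mathcal C^{-1}\iota v)+o_p(1).$$

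**Central limit theorem.** For bounded $f$, (A.9) gives $T^{-2}\sum_s\|c_s\|^4=O(T^{-2\kappa})$. Lyapunov's theorem and (A.2) imply $Y_T(f)\Rightarrow N(0,\langle f,\mathcal Cf\rangle)$. The uniform variance bound extends this to every $f\in\mathcal H$. For $f=\mathcal C^{-1}\iota v$, the limiting variance is $v^\top\Sigma_*^{-1}v$. The Cramér–Wold device and Slutsky's theorem prove (3.10).

Replacing $F$ by $F_{h_T}$ leaves $\mu,L,L_H$ and the noise unchanged. The minimizers converge to $\theta^*$, and the Hessians at the minimizers converge to $H$. All the estimates above therefore hold along $h_T\to0$. $\square$

### A.3 Derivations for the examples

**Spectral factor.** In Example 2, $W_{t,s}=\frac cs\prod_{j=s+1}^t(1-c/j)I$. For large $s$ the product is $(s/t)^c(1+O(1/s))$. For all $s$ its absolute value is at most $C(s/t)^c$, and $\delta_t=O(t^{-c})$ [1, (A.14)]. So Assumption 2(b)–(c) holds with $w(x)=cx^{c-1}I$ and any positive $\kappa<\min\{\frac12,c-\frac12\}$. We obtain

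$$\Phi(\omega)=S+\frac{c^2Q}{\omega^2+(c-\frac12)^2},\qquad \Psi(z)=S^{1/2}\,\frac{(z-\frac12)I+\big((c-\frac12)^2I+c^2\tilde Q\big)^{1/2}}{z+c-1}.$$

Direct multiplication verifies the factorization. Both $\Psi$ and $\Psi^{-1}$ are rational and bounded at infinity, with all poles in $\operatorname{Re}z<1/2$. They therefore belong to $\mathcal M$. Setting $z=1$ gives (3.12), and $c=1$ gives (3.11).

Monotonicity in $c$ follows by diagonalizing $\tilde Q$, since $u+\sqrt{(1-u)^2+r}$ is strictly increasing in $u$ for $r>0$.

**Fixed weights.** In scalar Example 1, the stated weights correspond to $f(x)=\gamma x^{\gamma-1}$. Its cell averages satisfy $|a_t|\le C$ and $|a_t-a_{t-1}|\le C/t$. The linearization and central limit theorem of Appendix A.2 therefore apply. Here $\mathcal W^*f(x)=\frac\gamma{\gamma-1}(1-x^{\gamma-1})$ and $Q=S\gamma(\gamma-1)$, so

$$\langle f,\mathcal Cf\rangle=\frac{S\gamma^2+2Q\gamma}{2\gamma-1}=S\gamma^2 .$$

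### A.4 Proof of Proposition 3

*Proof.* Put $y_t=S^{-1/2}(H\theta_t-g_t)$ and $h=S^{-1/2}H\theta^*$. As in Appendix A.1, every algorithm is a randomized function of $(y_t)$. After renaming $\tilde Q$ as $Q$, we may assume $S=H=I$. We must estimate $h$ under squared loss from Gaussian data with

$$\mathbb Ey_t=h,\qquad \operatorname{Cov}(y_t,y_u)=\mathbf 1_{t=u}I+G_{tu}Q,\qquad G_{tu}=1/\max(t,u).$$

Hardy's inequality gives $0\preceq G\preceq4I$. Let $d=p(p+1)/2$, and identify $Q$ with its coordinates in an orthonormal basis $E_1,\dots,E_d$ of the symmetric matrices. All estimates below are uniform on compact sets of positive definite $Q$.

**Contrasts.** A contrast is a linear combination of the $y_t$ whose coefficients sum to zero. Let $u_0=T^{-1/2}(1,\dots,1)^\top$. Choose an orthonormal basis $u_1,\dots,u_{T-1}$ of $u_0^\perp$ that diagonalizes the compression of $G$, with eigenvalues $\lambda_i\in[0,4]$. Set

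$$\beta_i=u_0^\top Gu_i,\qquad R_i=(I+\lambda_iQ)^{-1},\qquad z_i=\sum_tu_{i,t}y_t .$$

Then $\sum\beta_i^2\le16$. The contrasts $z_i\sim N(0,R_i^{-1})$ are independent, and $\operatorname{Cov}(\sqrt T\bar y_T,z_i)=\beta_iQ$. The generalized least squares estimator is

$$\hat h_T(Q)=\bar y_T-T^{-1/2}\psi_T(Q,z),\qquad \psi_T(Q,z)=\sum_i\beta_iQR_iz_i. \tag{A.11}$$

It is independent of $z$ and has law $N(h,\Sigma_T/T)$, where

$$\Sigma_T=I+(u_0^\top Gu_0)Q-\sum_i\beta_i^2QR_iQ .$$

This matrix and its derivatives in $Q$ are bounded uniformly in $T$.

**Risk with known $Q$.** We claim that

$$\Sigma_T=\Sigma_*+O(T^{-1}\log T). \tag{A.12}$$

The covariance of $y_{t+1}$ with $y_s$ is $Q/(t+1)$ for every $s\le t$. So $y_{t+1}$ is independent of the contrasts of $y_1,\dots,y_t$. The same is then true of $y_{t+1}-\hat h_t(Q)$, whose covariance is

$$V_t=I+\frac{\Sigma_t}t-\frac Q{t+1}. \tag{A.13}$$

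We obtain $\hat h_{t+1}$ from $\hat h_t$ by subtracting its regression on this new contrast.

Work in an eigendirection of $Q$ with eigenvalue $r$, and let $x_t=(\Sigma_t-r)/t$ and $v_t=x_t+r/(t(t+1))$. The new contrast has variance $1+v_t$ and covariance $-v_t$ with $\hat h_t$. This gives

$$x_1=1,\qquad x_{t+1}=\frac{v_t}{1+v_t}.$$

Let $\gamma>1$ solve $\gamma(\gamma-1)=r$. The sequence $x_t'=\gamma/(t+\gamma-1)$ obeys the same recursion with

$$v_t'=x_t'+\frac r{t(t+\gamma-1)}=\frac\gamma t .$$

By induction $v_t\ge1/t$, and also $v_t'\ge1/t$. Hence

$$|x_{t+1}-x'_{t+1}|\le\Big(\frac t{t+1}\Big)^2\big(|x_t-x_t'|+Ct^{-3}\big).$$

It follows that $T^2|x_T-x_T'|=O(\log T)$. Since $\gamma+r=\gamma^2$, this proves (A.12).

**Sensitivity.** Let $\dot\psi_T$ be the $p\times d$ Jacobian of $\psi_T$ in $Q$. Its column $a$ is $\sum_i\beta_iR_iE_aR_iz_i$. The matrix $A_T=\mathbb E\,\dot\psi_T^\top\dot\psi_T$ has entries

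$$(A_T)_{ab}=\sum_i\beta_i^2\operatorname{tr}(E_aR_i^2E_bR_i).$$

This is an integral against the measure $\sigma_T$ that puts mass $\beta_i^2$ at $\lambda_i$.

Use the scalar running-mean operators of Appendix A.1, and put $\mathcal G_T=\mathcal W_T\mathcal W_T^*$ and $P^\perp=I-\iota\iota^*$. The $j$-th moment of $\sigma_T$ is $\langle1,\mathcal G_T(P^\perp\mathcal G_T)^{j+1}1\rangle$. It converges because $\mathcal G_T$ converges strongly. Since $\mathcal W\mathcal W^*1=1-\log y$, the total mass tends to $\|P^\perp\log y\|^2=1$.

Thus $\sigma_T$ converges weakly to a probability measure on $[0,4]$. By equicontinuity, $A_T\to A=A(Q)$ uniformly on compact sets. The limit is smooth, and $A\succeq(1+4\|Q\|)^{-3}I$.

**Information.** The score $\mathbf s$ and Fisher information $J_T$ of $z$ are

$$\mathbf s_a=\tfrac12\sum_i\lambda_i\operatorname{tr}\big(R_iE_aR_i(z_iz_i^\top-R_i^{-1})\big),\qquad (J_T)_{ab}=\tfrac12\sum_i\lambda_i^2\operatorname{tr}(R_iE_aR_iE_b). \tag{A.14}$$

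The contrasts at time $t+1$ are generated by those at time $t$ and by $y_{t+1}-\bar y_t$. By (A.11) and (A.13), the conditional law of the latter is $N(-t^{-1/2}\psi_t,V_t)$. Both $V_t-I$ and its derivatives in $Q$ are $O(1/t)$. The chain rule for Fisher information gives

$$J_{t+1}-J_t=\frac{A_t}t+O(t^{-2}),\qquad\text{so}\qquad J_T=(A+o(1))\log T. \tag{A.15}$$

In terms of a standard Gaussian vector $g$, we have $\mathbf s_a=\frac12(g^\top M_ag-\operatorname{tr}M_a)$ with $M_a$ symmetric and $\|M_a\|\le4$. The entries of $\dot\psi_T$ are linear forms in $g$ with bounded variance. Gaussian integration by parts gives

$$\mathbb E[(x^\top g)(x'^\top g)\mathbf s_a\mathbf s_b]=(x^\top x')(J_T)_{ab}+x^\top(M_aM_b+M_bM_a)x' .$$

Consequently,

$$\mathbb E\|\dot\psi_TA^{-1}\mathbf s\|^2=\operatorname{tr}(A^{-1}A_TA^{-1}J_T)+O(1)=(d+o(1))\log T. \tag{A.16}$$

**Removing the location parameter.** Give $Q$ a prior density $\pi$ that is the square of a smooth function supported in the interior of $\mathcal K$. Independently, let $h\sim N(0,\varrho^2I)$. Put $U=\sqrt T(\bar y_T-h)$. The normalized Bayes risk of every algorithm is at least $\mathbb E\|U-\mathbb E[U\mid\bar y_T,z]\|^2$.

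Fix $T$ and let $\varrho\to\infty$. The laws of $(\bar y_T,z,U)$ and $(h,z,U)$ approach each other in total variation, and $h$ is independent of $(z,U)$. For a bounded function $U'$ of $U$, put $\phi(\bar y_T,z)=\mathbb E[U'\mid\bar y_T,z]-\mathbb E[U'\mid z]$. Then

$$\mathbb E\|\phi\|^2=\mathbb E\big[\phi(\bar y_T,z)^\top(U'-\mathbb E[U'\mid z])\big]\to0,$$

because the integrand is bounded and its expectation vanishes when $h$ replaces $\bar y_T$. Approximation in $L^2$ extends this to $U$ itself.

By (A.11), given $(Q,z)$ the vector $U-\psi_T$ is centered with covariance $\Sigma_T$. Using (A.12), we conclude that

$$\mathcal R_T(\tilde\theta_T)\ge\mathbb E\|\bar\psi(z)-\psi_T(Q,z)\|^2-O(T^{-1}\log T),\qquad \bar\psi(z)=\mathbb E[\psi_T\mid z].$$

**Weighted van Trees argument.** Let $p_Q$ be the density of $z$, and let $B_a$ be column $a$ of $\dot\psi_TA^{-1}$. Define

$$\Xi=\sum_a\frac{\partial_a(B_a\pi p_Q)}{\pi p_Q}=\dot\psi_TA^{-1}\mathbf s+\sum_a\big(\partial_aB_a+B_a\,\partial_a\log\pi\big).$$

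Given $Q$, the entries of $B_a$ and $\partial_aB_a$ are linear forms in $z$ with bounded variance. Also $\int\|\nabla\pi\|^2/\pi<\infty$. The last sum is therefore bounded in $L^2$, and (A.16) gives $\mathbb E\|\Xi\|^2=(d+o(1))\log T$.

Integration by parts in $Q$, at fixed $z$, gives

$$\mathbb E\big[(\bar\psi-\psi_T)^\top\Xi\big]=\int\operatorname{tr}(A_TA^{-1})\,\pi\,dQ=d+o(1).$$

By Cauchy–Schwarz, $\mathbb E\|\bar\psi-\psi_T\|^2\ge(d+o(1))/\log T$. $\square$

### A.5 Proof of Proposition 4

*Proof.* We keep the notation of Appendix A.4, and write $\epsilon_T=(\log T)^{-1/2}$. By (A.14) and (A.15), $\Lambda_T:=\sum_i\lambda_i^2\asymp\log T$.

**The estimator.** Let $\mathcal K'$ be a compact convex set of positive definite matrices whose interior contains $\mathcal K$. Let $\Pi$ be the Euclidean projection onto it. Define

$$Q^{(0)}=\Pi\Big(\Lambda_T^{-1}\sum_i\lambda_i(z_iz_i^\top-I)\Big),\qquad \hat Q=\Pi\Big(Q^{(0)}+J_T(Q^{(0)})^{-1}\mathbf s(Q^{(0)})\Big), \tag{A.17}$$

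and output $\hat h_T(\hat Q)$. Since $\hat Q$ depends only on $z$, which is independent of $\hat h_T(Q)$,

$$T\,\mathbb E\|\hat h_T(\hat Q)-h\|^2=\operatorname{tr}\Sigma_T+\mathbb E\|\psi_T(\hat Q,z)-\psi_T(Q,z)\|^2. \tag{A.18}$$

**Expansion of $\hat Q$.** We use two standard facts. A polynomial of degree at most two in Gaussian variables has $L^k$ norm at most $C_k$ times its $L^2$ norm. For $k>d$, Sobolev's inequality gives

$$\sup_{\mathcal K'}|f|^k\le C\int_{\mathcal K'}\big(|f|^k+\|\nabla f\|^k\big).$$

Before projection, $Q^{(0)}$ is an unbiased quadratic polynomial with variance $O(1/\Lambda_T)$. Hence $\|Q^{(0)}-Q\|_{L^k}=O(\epsilon_T)$ for every $k$.

For deterministic $Q'\in\mathcal K'$, set

$$\mathcal E(Q')=Q'+J_T(Q')^{-1}\mathbf s(Q')-Q .$$

By (A.14), $\mathbb E\,\mathbf s(Q')=J_T(Q')(Q-Q')$, so $\mathcal E(Q')=J_T(Q')^{-1}(\mathbf s(Q')-\mathbb E\,\mathbf s(Q'))$.

The matrix $J_T(Q')/\Lambda_T$ is uniformly positive definite and has bounded derivatives. The centered score and its derivatives in $Q'$ are centered quadratic polynomials with variance $O(\Lambda_T)$. The two facts above give $\|\sup_{\mathcal K'}\|\nabla\mathcal E\|\|_{L^k}=O(\epsilon_T)$. By the mean value theorem and Hölder's inequality,

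$$\mathcal E(Q^{(0)})=\mathcal E(Q)+O_{L^k}(\epsilon_T^2)=J_T^{-1}\mathbf s+O_{L^k}(\epsilon_T^2).$$

The set $\mathcal K$ has positive distance from the boundary of $\mathcal K'$. By Markov's inequality, the second projection in (A.17) is active with probability $O(\epsilon_T^j)$ for every $j$. When active, it moves its argument by at most $\|\mathcal E(Q^{(0)})\|$. Together with (A.15), this gives

$$\hat Q-Q=\frac{A^{-1}\mathbf s}{\log T}+o_{L^k}(\epsilon_T),\qquad \|\hat Q-Q\|_{L^k}=O(\epsilon_T).$$

**Expansion of the risk.** Every derivative of $\psi_T(Q',z)$ in $Q'$ is a Gaussian linear form with bounded variance, because $\sum\beta_i^2\le16$. By Sobolev's inequality, the supremum over $\mathcal K'$ of its second derivatives is bounded in every $L^k$. Taylor's formula and Hölder's inequality yield

$$\psi_T(\hat Q,z)-\psi_T(Q,z)=\frac{\dot\psi_TA^{-1}\mathbf s}{\log T}+o_{L^2}(\epsilon_T).$$

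By (A.16), the last term in (A.18) equals $(d+o(1))/\log T$, uniformly over $Q\in\mathcal K$. It does not depend on $h$. Combining this with (A.12) and Proposition 3 proves (4.2). $\square$
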